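# The Limits of the Second Moment Analysis of the LT Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk and Shokrollahi proposed to certify an LT-code by checking that the expected ripple size stays $c$ standard deviations above zero, and to design codes by maximizing $c$. The moments are computed from the decoder's recursion without its boundary term. We determine what these proposals can achieve at fixed overhead $\epsilon>0$ and large length $k$. Suppose the test holds whenever at least $u_0\le k/2$ symbols are unrecovered, and $1\le c\le(\ln k)^{1/8}$. Then the smallest possible probability of surviving these steps is
$$\exp\Big(-\Theta\big(e^{-c^2/2}(\sqrt{\ln k}+c\ln(k/u_0))\big)\Big).$$
In particular, no constant $c$ gives a guarantee that is uniform over codes. For full recovery, we also show that every code that exactly maximizes $c$ has asymptotically only half of the best possible value of $\ln(1/P_{err})$.

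## I. Introduction

Background on LT-codes, Raptor codes and belief propagation decoding can be found in [1], [2].

An LT-code with parameters $(k,\Omega(x))$ is decoded one input symbol at a time. *Step $u$* is the step at which $u$ input symbols are unrecovered. Decoding stops if the *ripple*, the set of output symbols of reduced degree one, becomes empty. Karp et al. [3] found a recursion for this process and computed the expected ripple size $R(u)$. Maatouk and Shokrollahi [4] computed the standard deviation $\sigma_R(u)$ when $u$ is a constant fraction of $k$. They proposed the test
$$h_c(u)=R(u)-c\,\sigma_R(u)\ge0\tag{1}$$
as a guarantee of successful decoding. They asked for an extension to all $u$, and for the degree distributions that satisfy (1) with the largest $c$.

Related design rules, based on random walk heuristics, appear in [2] and [5]. Darling and Norris [6] proved that, for a fixed degree sequence in a Poisson model, a Brownian motion decides whether decoding survives the points where the limiting ripple touches zero. Maneva and Shokrollahi [7] applied that model to LT-codes. These works do not say what (1) guarantees when $\Omega$ is chosen for the length at hand, as it is in code design. We answer two questions in that setting, at fixed overhead $\epsilon>0$.

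First, we find the best guarantee that (1) can give, up to constant factors in the logarithm of the success probability (Theorem 2). If all but a fixed fraction $\eta\in(0,1/2)$ of the input is to be recovered, the worst error probability among codes passing the test drops from $1$ to $0$ at
$$c^2=\ln\ln k+O(1).$$
For full recovery it drops at $c^2=2\ln\ln k+\ln\ln\ln k+O(1)$. The latter is the Darling–Erdős threshold for a normalized random walk [8], and one might expect it in both cases. The first threshold is smaller because the coefficients of $\Omega$ are nonnegative. This limits the number of scales at which the expected ripple can be small early in the decoding. A construction by Hermite interpolation attains the limit.

Second, we show that the design problem selects the wrong code (Theorem 3). For full recovery the largest $c$ satisfies $c^2\sim\epsilon k/\ln k$, and every code attaining it has error probability $e^{-(1/2+o(1))c^2}$. An explicit code with the same length and overhead has error probability $e^{-(1+o(1))c^2}$, and this exponent is optimal.

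The results are asymptotic, and the codes we construct depend on $k$. They do not conflict with the experiment at $k=800$ in [4].

## II. Preliminaries – exact expressions for the moments and the error probability

Throughout, $\epsilon>0$ is fixed, $k$ is large, and $n=\lceil(1+\epsilon)k\rceil$ output symbols are collected. A symbol of degree $d$ has a uniformly random set of $d$ neighbors. The letters $C$ and $\delta$ denote positive constants that depend only on $\epsilon$ and may change from line to line. We write $F(u_0)$ for the probability that the ripple is empty at some step $u\ge u_0$, and $P_{err}=F(1)$.

### A. The moments

Let $\rho_u$ and $\gamma_u$ be the probabilities that an output symbol has exactly one neighbor, and at least two neighbors, in a given set of size $u$. Define $p_u$ by $\gamma_{u-1}=(1-p_u)\gamma_u$. Then $\rho_{u-1}=p_u\gamma_u+(1-1/u)\rho_u$. The *cloud* is the set of symbols of reduced degree at least two.

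**Theorem 1** ([3]). *The cloud and ripple sizes form a Markov chain. Initially each symbol is in the ripple with probability $\Omega_1$, and otherwise in the cloud. If the ripple is nonempty at step $u$, one of its elements is removed. Independently, each other ripple element disappears with probability $1/u$, and each cloud element enters the ripple with probability $p_u$.*

Let $P_u(x,y)$ be the generating function of the cloud size and the ripple size minus one, restricted to survival through step $u$. Theorem 1 says that
$$yP_{u-1}(x,y)=P_u\Big(x(1-p_u)+yp_u,\ \tfrac1u+y\big(1-\tfrac1u\big)\Big)-P_u\Big(x(1-p_u),\tfrac1u\Big),\tag{2}$$
with $P_{k+1}=x^n$ and $p_{k+1}=\Omega_1$.

The moment expressions in [3], [4] neglect the last term of (2), which is the source of the "dirt" terms in [4]. **We use $R(u)$ and $\sigma_R^2(u)$ in this sense**, with the exact $p_u$ and no further approximation. The moments of the stopped decoder are different quantities, which already involve the unknown error probability.

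Without its last term, (2) is solved by
$$\tilde P_u(x,y)=\big(1-\gamma_u(1-x)-\rho_u(1-y)\big)^n\prod_{v=u}^k\Big(1-\frac uv(1-y)\Big)^{-1},$$
as substitution shows. Put
$$\lambda_u=\frac{n\rho_u}{u}=n\sum_d\Omega_d\frac{\binom{k-u}{d-1}}{\binom kd},\qquad \mu_u=\sum_{v=u}^k\frac1v,\qquad s_u^2=\sum_{v=u}^k\frac1{v^2},\qquad b_u=\lambda_u-\mu_u .$$
Differentiating $\ln\tilde P_u(1,y)$ twice at $y=1$ gives, for every $u$,
$$R(u)=ub_u,\qquad \sigma_R^2(u)=u^2\Big(s_u^2+\frac{b_u}u-\frac{\lambda_u^2}n\Big).\tag{3}$$
A code *passes at level $c$* at step $u$ if $R(u)\ge0$ and $R(u)^2\ge c^2\sigma_R^2(u)$.

We have $\sum\lambda_u=n$ and $\sum\mu_u=k$, so $\sum b_u=n-k$. Let $\Delta$ be the forward difference in the variable $t=k-u$. Call a sequence *admissible* if its differences of orders $0,\dots,k-1$ at $t=0$ are nonnegative. By Newton's formula, $\lambda$ comes from a code exactly when it is admissible and has sum $n$. In that case $n\Omega_d=\binom kd\Delta^{d-1}\lambda|_{t=0}$.

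An admissible sequence with a smaller sum can be *padded* with symbols of degree $k$. This increases $\lambda_1$ and leaves the other terms unchanged.

The sequences $1/u$ and $g_u=(u-1/2)^{-1/2}$ are admissible, since all their derivatives in $t$ are positive. So is $\mu$, because
$$\Delta^j\mu=\frac{(j-1)!}{(k-t-1)\cdots(k-t-j)}\ge\frac{(j-1)!}{k^j}\qquad(j\ge1).\tag{4}$$

Write
$$z=\frac{k-u+1}k,\quad w_u=\min(u,k-u+1),\quad \tau_u^2=s_u^2-\frac{\mu_u^2}n,\quad a_u=\frac1u-\frac{2\mu_u}n .$$
Comparison with telescoping sums gives $\sum_{u\le m}g_u\le2\sqrt m$ and
$$\frac{k-u+1}{u(k+1)}\le s_u^2\le zg_u^2,\qquad \frac{w_u}2\le u^2s_u^2\le2w_u.\tag{5}$$
The inequalities $\mu_u^2\le(k-u+1)s_u^2$ and $\mu_u\le1/u+\ln(k/u)$ then give
$$\tau_u\ge\delta s_u,\qquad \frac{\mu_u^2}{ns_u^2}\le C\sqrt{w_u/k},\qquad a_u\ge\frac1{4u}.\tag{6}$$

By (3), a code passes at step $u$ if and only if $b_u\ge b_u^*$, where $b_u^*$ is the positive root of
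$$(1+c^2/n)\,b^2=c^2(a_ub+\tau_u^2).\tag{7}$$
For each $c$, the test is therefore a system of linear inequalities in $\Omega$. From (7),
$$\frac{\max(c\tau_u,\,c^2a_u)}{1+c^2/n}\le b_u^*\le c\tau_u+\frac{c^2}u.\tag{8}$$

### B. The error probability

Let $E_1,\dots,E_k$ be the first $k$ spacings of $n$ independent uniform points in $[0,n]$, and denote their law by $\mathbb P$. Put
$$M_u=\sum_{v=u}^k\frac{E_v-1}v,\qquad M_{k+1}=s_{k+1}=0 .$$
The next claim is in the spirit of Sellke's construction for epidemics [9].

**Claim 1.** $1-F(u_0)=\mathbb P(M_u\le b_u\text{ for all }u\ge u_0)$.

*Proof.* The sequence $\lambda_u$ is nonincreasing in $u$. Place $n$ independent uniform points in $\bigcup_u(0,\lambda_u]\times(u-1,u]$, which has area $n$. Set $X_{k+1}=0$. At step $u$, let the ripple be the points in $(X_{u+1},\lambda_u]\times(0,u]$, and let the cloud be the points to the right of $\lambda_u$. Remove the leftmost ripple point and call its abscissa $X_u$.

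Given the history and the abscissas, the other ripple points have independent uniform heights in $(0,u]$. Each therefore disappears with probability $1/u$. The initial ripple region has area $n\Omega_1$, and the strip between $\lambda_u$ and $\lambda_{u-1}$ has area $(u-1)(\lambda_{u-1}-\lambda_u)=np_u\gamma_u$. By induction the cloud region has area $n\gamma_u$, and each cloud point enters the ripple with probability $p_u$. This is the chain of Theorem 1.

Let $m=k-u_0+1$, and take $0=x_{k+1}<x_k<\dots<x_{u_0}$ with $x_v\le\lambda_v$. Survival with $X_v\in dx_v$ requires one point in each $dx_v\times(0,v]$, and no other points in the rectangles $(x_{v+1},x_v]\times(0,v]$. In the variables $e_v=v(x_v-x_{v+1})$, its density is
$$\frac{n!}{(n-m)!\,n^m}\Big(1-\frac1n\sum e_v\Big)^{n-m}.$$
This is the density of any $m$ spacings, and the conditions $x_u\le\lambda_u$ become $M_u\le b_u$. ∎

Let $\mathbb Q_\alpha$ be the law under which the $E_v$ are independent exponentials of rate $\alpha$. This corresponds to the Poisson model of [6], [7]. Put $\mathbb Q=\mathbb Q_1$ and $A=E_1+\dots+E_k$.

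**Claim 2.** *For every event $\mathcal E$, every $\beta\ge0$ and every $1\le y\le k^{1/4}$,*
$$\mathbb P(\mathcal E)\le Ce^{n\beta^2/2}\,\mathbb Q_{1+\beta}(\mathcal E),\tag{9}$$
$$\mathbb P(\mathcal E)\ge e^{-Cy^2}\,\mathbb Q\big(\mathcal E,\ |A-k|\le y\sqrt k\big).\tag{10}$$

*Proof.* Let $\pi(x,j)=e^{-x}x^j/j!$ and $N=n-k$. The density of $\mathbb P$ with respect to $\mathbb Q_\alpha$ is $\pi(\alpha(n-A),N)/\pi(\alpha n,n)$ for $A\le n$, and zero otherwise. The numerator is at most $\pi(N,N)\le C/\sqrt k$. For $\alpha=1+\beta$ the denominator is at least $\delta k^{-1/2}e^{-n\beta^2/2}$. This gives (9).

For $\alpha=1$ and $x=A-k$, the density equals $e^x(1-x/N)^N\pi(N,N)/\pi(n,n)$. It is at least $e^{-x^2/N}$ when $|x|\le N/2$, which gives (10). ∎

We will use the following standard facts. Here $\Psi$ is the standard Gaussian tail, so $\Psi(c)\asymp e^{-c^2/2}/c$ for $c\ge1$.

- Bernstein's inequality [10, §2.4], combined with Doob's inequality, gives for $v>u$ and $x,L>0$
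$$\mathbb Q\Big(\max_{u\le j\le v}(M_j-M_v)>x\Big)\le\exp\Big(-\frac{x^2}{2(s_u^2-s_v^2+x/u)}\Big),\tag{11}$$
$$\mathbb Q\big(M_u>\sqrt{2L}\,s_u+L/u\big)\le e^{-L}.\tag{12}$$
- If $s_v\le s_u/2$, the Berry–Esseen theorem and (5) show that, under $\mathbb Q$, the distribution function of the standardized $M_u-M_v$ is within $C/\sqrt{w_u}$ of the Gaussian one.
- A random variable with a log-concave density is at least its mean with probability at least $1/e$ (Grünbaum's inequality).

## III. An Upper Bound on the Error Probability

In this section the code passes at level $c$ at all steps $u\ge u_0$, and $1\le c\le\sqrt k$.

Partition these steps into *blocks* according to the value of $\lfloor c^2\ell(u)\rfloor$, where $\ell(u)=\ln\frac{k-u+1}u$. A step is *regular* if $e^{4c^2}\le w_u\le ke^{-4c^2}$. A block is regular if its smallest element is regular. For a block $B$, let $\mathcal E_B$ be the event that $M_v>b_v^*$ for some $v\in B$.

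**Claim 3.** *Every block satisfies*
$$\mathbb Q(\mathcal E_B)\le e^{-\delta c^2},\qquad \mathbb P(\mathcal E_B)\le C\exp\big(-c^2/2+Cc^3/\sqrt k\big).$$
*A regular block also satisfies $\mathbb Q(\mathcal E_B)\le C\Psi(c)$.*

*Proof.* Let $u=\min B$ and $v\in B$. Both $v/u$ and $(k-u+1)/(k-v+1)$ are at most $e^{1/c^2}$. By (5), (6) and (8),
$$b_v^*\ge\delta(cs_u+c^2/u).\tag{13}$$
The first bound follows from (11).

The other two bounds are trivial for bounded $c$, so let $c$ be large. We have $v-u\le2w_u/c^2$. Together with (5) and $\mu_u\ge us_u^2$, this gives
$$s_u^2-s_v^2\le4s_u^2/c^2,\qquad \mu_u-\mu_v\le4\mu_u/c^2,\qquad 1/u-1/v\le2/(uc^2).$$
By (6), each of $\mu_v,\tau_v,a_v$ is at least $1-C/c^2$ times its value at $u$. The same holds for $b_v^*$, because the root of (7) is increasing and homogeneous of degree one in $(a_u,\tau_u)$.

Set
$$b=b_u^*,\quad \lambda=\mu_u+b,\quad V=s_u^2+b/u,\quad W=V-\lambda^2/n=b^2/c^2 .$$
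By (13), $V\le CW$. Choose $\beta=b\lambda/(nW)$, and put $x=b+\beta\lambda=bV/W$. Rescaling the exponentials gives
$$\mathbb Q_{1+\beta}(\mathcal E_B)\le\mathbb Q\Big(\max_{v\ge u}M_v>(1-C/c^2)x\Big).$$
Since $x^2/V\le Cc^2$, inequalities (9) and (11) yield
$$-\ln\mathbb P(\mathcal E_B)\ge\frac{x^2}{2(V+\beta\lambda/u)}-\frac{n\beta^2}2-C\ge\frac{c^2}2\Big(1-\frac{\beta\lambda}{uW}\Big)-C .$$
Here we used $V^2/(V+y)\ge V-y$ and $n\beta^2=b^2(V-W)/W^2$. The second bound now follows, because (5), (6) and (13) give
$$\frac{\beta\lambda}{uW}=\frac{c^4\lambda^2}{nub^3}\le\frac{Cc\,\mu_u^2}{nus_u^3}+\frac{Cc^2}n\le\frac{Cc}{\sqrt k}.$$

In a regular block, (6) and (8) give $b_v^*\ge(c-C/c)s_u$. After the first crossing of this level, the remaining increment of $M$ down to step $u$ is nonnegative with probability at least $1/e$. Hence
$$\mathbb Q(\mathcal E_B)\le e\,\mathbb Q\big(M_u>(c-C/c)s_u\big)\le e\,\Psi(c-C/c)+Ce^{-2c^2}\le C\Psi(c).\qquad∎$$

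For the rest of this section and the next, assume $u_0\le k/2$ and $c\le(\ln k)^{1/8}$.

The first quarter of the decoding contains on the order of $c^2\ln k$ blocks. We show that few of them matter. Call a step *exposed* if $z\le1/4$ and $b_u\le8s_u\ln k$.

**Claim 4.** *At most $Cc\sqrt{\ln k}$ blocks contain an exposed step.*

*Proof.* Regard $b,\lambda,\mu$ as functions of $z$. At an exposed step, (5) and (13) give
$$\delta\sqrt{z/k}\le b(z)\le C\ln k\,\sqrt{z/k}.$$
Choose one exposed step from every second block that has one. Their values of $\ell$ are at least $1/c^2$ apart, so their values of $\ln z$ are at least $h=1/(2c^2)$ apart.

Let $K=e^{16c^2}\ln^4k$. By discarding $O(c^2\ln K)=O(\sqrt{\ln k})$ points, we obtain $z_1<\dots<z_m$ with $m$ odd, $z_2\ge Kz_1$ and $z_3\ge Kz_2$. If fewer than three points remain, we are done. Otherwise it suffices to bound $m$.

Consider the divided difference
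$$b[z_1,\dots,z_m]=\sum_i\frac{b(z_i)}{\prod_{j\ne i}(z_i-z_j)}.$$
Put $\Pi_i=\prod_{j\ne i}\max(z_i,z_j)$. The $i$th denominator has absolute value between $e^{-7c^2}\Pi_i$ and $\Pi_i$, because
$$\prod_{r\ge1}(1-e^{-rh})^2\ge e^{-\pi^2/(3h)}\ge e^{-7c^2}.$$
Moreover $\Pi_1=\Pi_2=z_2\cdots z_m$, and $\Pi_i\ge\Pi_2z_i/z_2$ for $i\ge3$.

The term $i=2$ is negative, since $m$ is odd. Its absolute value is at least $\delta\sqrt{z_2/k}/\Pi_2$. Relative to this, the other terms total at most
$$Ce^{7c^2}\ln k\,\Big(\sqrt{z_1/z_2}+\sum_{i\ge3}\sqrt{z_2/z_i}\Big)\le\frac{Cc^2e^{7c^2}\ln k}{\sqrt K}=o(1).$$
As $z_2\ge1/k$, we conclude that
$$b[z_1,\dots,z_m]\le-\frac{\delta}{k\,\Pi_2}.\tag{14}$$

A divided difference on grid points is a convex combination of divided differences of the same order on consecutive grid points in the same interval. This classical fact follows by repeated use of
$$(z_m-z_1)f[z_1,\dots,z_m]=(y-z_1)f[z_1,\dots,z_{m-1},y]+(z_m-y)f[y,z_2,\dots,z_m].$$
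On consecutive points, the divided difference equals $k^{m-1}\Delta^{m-1}f/(m-1)!$. For $f=\lambda$ this is nonnegative, because all $\Omega_d\ge0$. For $f=\mu$ it is at most $(4/3)^{m-1}$, by (4). Therefore $b[z_1,\dots,z_m]\ge-(4/3)^{m-1}$.

Finally, $\Pi_2\le4^{-(m-1)}e^{-h(m-1)(m-2)/2}$. Comparison with (14) gives $e^{h(m-1)(m-2)/2}\le Ck$, so $m\le Cc\sqrt{\ln k}$. ∎

Define
$$\mathcal N=e^{-c^2/2}\big(\sqrt{\ln k}+c\ln(k/u_0)\big).$$

**Claim 5.** $-\ln(1-F(u_0))\le C\mathcal N$.

*Proof.* Let $\mathcal E_0$ be the event that $M_u>8s_u\ln k$ for some $u$. By (11) and $us_u\ge1$, we have $\mathbb Q(\mathcal E_0)\le1/k\le\mathcal N$. A failure implies $\mathcal E_0$, or $\mathcal E_B$ for a block of one of three kinds:

- a block that is not regular, of which there are $O(c^4)=O(\sqrt{\ln k})$;
- a regular block with $\min B\le k/2$, of which there are $O(c^2\ln(k/u_0))$;
- a regular block with an exposed step, of which there are $O(c\sqrt{\ln k})$.

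Claim 3 and (9) with $\beta=0$ give $F(u_0)\le C\mathcal N$. This proves the claim when $\mathcal N$ is below a small constant.

For larger $\mathcal N$, note that these events are increasing in the $E_v$. Their $\mathbb Q$-probabilities are at most $e^{-\delta}$ each, and sum to at most $C\mathcal N+Cc^4e^{-\delta c^2}\le C(\mathcal N+1)$. By Harris's inequality [10], decreasing events in independent variables are positively correlated. So none of the events occurs with $\mathbb Q$-probability at least $e^{-C(\mathcal N+1)}$.

Apply (10) with $y^2$ a large constant multiple of $\mathcal N+1$, using $\mathbb Q(|A-k|>y\sqrt k)\le2e^{-y^2/4}$. This gives $1-F(u_0)\ge e^{-C(\mathcal N+1)}$. ∎

## IV. Codes That Attain the Bound

We first show that well separated steps at which the test is nearly tight contribute additively. Let $q=\lceil c^3\rceil$.

**Claim 6.** *There is a constant $c_0$ such that the following holds for $c\ge c_0$. Let $u_1>\dots>u_m\ge u_0$ be regular steps with $m\ge4q$ and $u_1-u_m\le ke^{-4c^2}$. Suppose that*
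$$s_{u_{i+1}}\ge e^{1/c^2}s_{u_i},\qquad b_{u_i}\le(c+1/c)s_{u_i}.$$
*Then $-\ln(1-F(u_0))\ge\delta m\Psi(c)$.*

*Proof.* Write $Y_i=M_{u_i}$ and $\sigma_i=s_{u_i}$. Let $i_\nu=1+2q(\nu-1)$ and $Z_\nu=Y_{i_\nu}/\sigma_{i_\nu}$. Group $\nu$ consists of the indices $i_\nu+q<i\le i_{\nu+1}$. There are $J\ge m/(4q)$ complete groups.

For $i$ in group $\nu$ we have $\sigma_{i_\nu}\le e^{-c}\sigma_i$. Define
$$B_i=\big\{(c+2/c)\sigma_i<Y_i-Y_{i_\nu}\le(c+3/c)\sigma_i\big\},$$
and let $G_\nu$ be the union of these events over the group. If $G_\nu$ occurs and $|Z_\nu|\le4$, then some $Y_i>b_{u_i}$, which is a failure. Under $\mathbb Q$ the events $G_\nu$ are independent.

*One group.* By Berry–Esseen, $\mathbb Q(B_i)\asymp\Psi(c)$. For $i<j$ in the same group, let
$$y=c^2(1-\sigma_i/\sigma_j)\ge\tfrac12\min(j-i,c^2).$$
On $B_i\cap B_j$ we have $Y_j-Y_i>(y-1)\sigma_j/c$. This increment is independent of $B_i$ and has variance at most $2y\sigma_j^2/c^2$. Since $u_j\sigma_j\ge c$, inequality (11) gives $\mathbb Q(B_j\mid B_i)\le e^{-y/24}$ when $y\ge2$. Thus $\sum_{j>i}\mathbb Q(B_j\mid B_i)\le C$. The second moment inequality
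$$\mathbb Q\Big(\bigcup B_i\Big)\ge\frac{\big(\sum_i\mathbb Q(B_i)\big)^2}{\sum_{i,j}\mathbb Q(B_i\cap B_j)}\tag{15}$$
and the union bound show that $p\le\mathbb Q(G_\nu)\le Cp$, where $p=\delta q\Psi(c)$.

*A bound for large $Jp$.* Let $\phi(x)=1+px^2/4$, and let $I_\nu$ indicate that $Y_i\le b_{u_i}$ throughout group $\nu$. Condition on the $E_v$ with $v\ge u_{i_\nu}$. The conditional mean of $Z_{\nu+1}^2$ is at most $1+Z_\nu^2/4$. Hence the conditional mean of $I_\nu\phi(Z_{\nu+1})$ is at most
$$1-p\,\mathbf 1_{\{|Z_\nu|\le4\}}+\frac p4\Big(1+\frac{Z_\nu^2}4\Big)\le\Big(1-\frac p2\Big)\phi(Z_\nu).$$
Iterating and applying (9) gives $1-F(u_0)\le Ce^{-Jp/2}$.

*A bound for small $Jp$.* Let $D_\nu=G_\nu\cap\{|Z_\nu|\le4,\ |A-k|\le3\sqrt k\}$. Write $A=A'+A''$, where $A'$ sums the $E_v$ with $u_{i_{\nu+1}}\le v<u_{i_\nu}$. The pair $(G_\nu,A')$ is independent of $(Z_\nu,A'')$.

By Chebyshev's inequality, $A'$ is more than $\sqrt k$ from its mean with probability at most $e^{-4c^2}\le p/2$. With probability at least $1/2$, $A''$ is within $2\sqrt k$ of its mean and $|Z_\nu|\le4$. So $p/4\le\mathbb Q(D_\nu)\le Cp$, and $\mathbb Q(D_\nu\cap D_{\nu'})\le Cp^2$ for $\nu\ne\nu'$. Now (15) and (10) give $F(u_0)\ge\delta\min(1,Jp)$.

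The two bounds together imply $-\ln(1-F(u_0))\ge\delta Jp$. ∎

We now construct the codes. We may assume $c\ge c_0$. Indeed, a code passing at level $c_0$ passes at all lower levels, and $\mathcal N$ varies by a bounded factor for $1\le c\le c_0$.

Given a polynomial $H$ with $H(z)\ge\sqrt z$ on $[0,1]$, set
$$b_u=c\,g_kH(z)+c\,(g_u-g_k)+c^2/u.\tag{16}$$
By (5) and (8), $b_u\ge c\sqrt z\,g_u+c^2/u\ge b_u^*$. If $\mu+b$ is admissible and $\sum b_u\le n-k$, padding therefore gives a code that passes at every step. Let
$$\kappa_i=\big\lfloor k\exp(-4c^2-3i/c^2)\big\rfloor .$$

*Early failures.* Let $m=\lfloor c\sqrt{\ln k}/10\rfloor$. Take $H$ to be the polynomial of degree less than $2m$ that matches $\sqrt z$ and its derivative at $\kappa_1/k,\dots,\kappa_m/k$. The derivative of $\sqrt z$ of order $2m$ is negative. The Hermite remainder formula thus gives $H(z)\ge\sqrt z$ for $z\ge0$.

Let $\zeta=\kappa_m/k$. In the Newton form of $H$, the divided difference of order $j$ has absolute value at most $\zeta^{-j}$. The absolute values of the coefficients of $H$ consequently sum to at most
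$$(2/\zeta)^{2m}\le\exp\big(2m(4c^2+2+3m/c^2)\big)\le k^{0.06+o(1)}.$$
Since $4^m=k^{o(1)}$, on $[0,1]$ we have $|H|\le k^{0.1}$ and $|H^{(j)}|\le(j-1)!\,k^{0.1}$ for all $j\ge1$. Hence
$$|\Delta^j(cg_kH)|\le cg_kk^{0.1}\,(j-1)!\,k^{-j}\le\Delta^j\mu$$
by (4). The other two terms of (16) are admissible and $b_k>0$, so $\mu+b$ is admissible. Also $\sum b_u\le k^{2/3}\le n-k$.

The $m$ steps $u=k+1-\kappa_i$ are regular and exceed $u_0$. At each of them $H(z)=\sqrt z$, so
$$s_u=\sqrt{z/k}\,\big(1+O(e^{-4c^2})\big),\qquad b_u=c\sqrt{z/k}\,\big(1+O(ce^{-2c^2})\big).$$
Listed in decreasing order, they satisfy Claim 6 if $c_0$ is large enough. Therefore
$$-\ln(1-F(u_0))\ge\delta e^{-c^2/2}\sqrt{\ln k}.$$

*Late failures.* It remains to treat the case $c\ln(k/u_0)\ge\sqrt{\ln k}$, in which $c^2=o(\ln(k/u_0))$. Take $H=1$, so that $b_u=cg_u+c^2/u$. This is the square-root ripple of [2] with a constant added. The sequence is admissible and has sum $o(k)$.

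Use those steps $u=\kappa_i$, $i\ge1$, that are at least $\max(u_0,e^{4c^2})$. There are at least $\delta c^2\ln(k/u_0)$ of them. They are regular, and at each of them
$$s_u=u^{-1/2}\big(1+O(e^{-4c^2})\big),\qquad b_u=cu^{-1/2}\big(1+O(ce^{-2c^2})\big).$$
Claim 6 gives $-\ln(1-F(u_0))\ge\delta ce^{-c^2/2}\ln(k/u_0)$.

Together with Claim 5, the two constructions prove our first result.

**Theorem 2.** *Fix $\epsilon>0$. Let $k$ be large, $n=\lceil(1+\epsilon)k\rceil$, $1\le u_0\le k/2$ and $1\le c\le(\ln k)^{1/8}$. Let $F^*$ be the largest value of $F(u_0)$ among LT-codes whose moments (3) pass at level $c$ at all steps $u\ge u_0$. Then*
$$-\ln(1-F^*)=\Theta\Big(e^{-c^2/2}\Big(\sqrt{\ln k}+c\ln\frac k{u_0}\Big)\Big),$$
*with constants depending only on $\epsilon$. The lower bound is attained by codes that pass at every step.*

The thresholds in the introduction follow, since $F^*$ is nonincreasing in $c$. For $u_0=\lceil\eta k\rceil$ with fixed $0<\eta<1/2$, $F^*$ tends to $0$ if $c^2-\ln\ln k\to+\infty$, and to $1$ if $c^2-\ln\ln k\to-\infty$. For $u_0=1$, the same holds with $c^2-2\ln\ln k-\ln\ln\ln k$.

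## V. The Design Problem at Constant Overhead

Let $c_k$ be the largest level at which some code passes at all steps, and put $\Lambda=\epsilon k/\ln k$. By (8), a code passing at level $c$ satisfies
$$n-k\ge\sum_ub_u^*\ge\frac{c^2(\mu_1-2)}{1+c^2/n}.$$
Conversely, $b_u=cg_u+c^2/u$ gives such a code whenever $2c\sqrt k+c^2\mu_1\le n-k$. The maximum therefore exists by compactness, and $c_k^2\sim\Lambda$.

The next claim says that a maximizer has almost no slack, even on the finer scale $c\sqrt k$.

**Claim 7.** *Every code that passes at level $c=c_k$ at all steps satisfies $\sum_u(b_u-b_u^*)=o(c\sqrt k)$.*

*Proof.* By (8),
$$c\tau_u+\frac{c^2}u-b_u^*\le\min\Big(cg_u,\frac{c^2}u\Big)+\frac{2c^2\mu_u}n+\frac{c^2}n\Big(cg_u+\frac{c^2}u\Big).$$
Summing, and splitting the first term at $u=c^2$, we get
$$\sum_u\Big(c\tau_u+\frac{c^2}u-b_u^*\Big)=O(c^2\ln\ln k)=o(c\sqrt k).\tag{17}$$

The function
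$$\psi(x)=\sqrt{\frac1x-1-\frac{\ln^2x}{1+\epsilon}}-\frac1{\sqrt x},\qquad\psi(0)=0,$$
is continuous and nonpositive on $[0,1]$. We have $\sqrt k(\tau_u-g_u)=\psi(u/k)+o(1)$ uniformly when $u/k$ is bounded away from zero.

Fix $\theta>0$. Choose a polynomial $T$ with $\psi+\theta\le T\le\psi+2\theta$ on $[0,1]$, and choose $0<x_0\le\theta^2$ with $T\ge0$ on $[0,x_0]$. Set $\bar g_u=g_u+T(u/k)/\sqrt k$. For large $k$, the difference $\bar g_u-\tau_u$ lies in $[0,3\theta/\sqrt k]$ if $u\ge x_0k$, and in $[0,g_u+2\theta/\sqrt k]$ otherwise. Its sum is thus at most $5\theta\sqrt k$.

For $0<c'\le2c$ and $j\ge1$, the $j$th difference of $c'T(u/k)/\sqrt k$ is $o(k^{-j})$. It vanishes when $j$ exceeds the degree of $T$. By (4), the sequence $\mu_u+c'\bar g_u+c'^2/u$ is admissible.

If $\sum(c\bar g_u+c^2/u)<n-k$, this sequence would give a code passing at some level $c'>c$, contrary to maximality. Using (17), we conclude that
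$$\sum b_u=n-k\le\sum\big(c\bar g_u+c^2/u\big)\le\sum b_u^*+(5\theta+o(1))\,c\sqrt k .$$
Since $\theta$ is arbitrary, the claim follows. ∎

**Claim 8.** *Every such code has $P_{err}=\exp(-(1/2+o(1))c^2)$.*

*Proof.* The upper bound follows from Claim 3, since there are at most $k$ blocks and $c=o(\sqrt k)$.

For the lower bound, the terms in Claim 7 are nonnegative, and $\tau_u\asymp k^{-1/2}$ for $k/4\le u\le k/2$. Some $u$ in this range therefore has $b_u=(1+o(1))c\tau_u$.

Write $E_v=n\xi_v/(\xi_1+\dots+\xi_{n+1})$, where the $\xi_j$ are independent standard exponentials. Then $M_u>b_u$ if and only if $\sum_jr_j\xi_j>0$, where $r_j=\mathbf 1_{\{u\le j\le k\}}/j-\lambda_u/n$. We have $\max|r_j|=O(1/k)$ and
$$\sum r_j=-b_u-\frac{\lambda_u}n\sim-c\tau_u,\qquad \sum r_j^2=\tau_u^2+\frac{b_u^2}n+\frac{\lambda_u^2}{n^2}\sim\tau_u^2 .$$
Thus $X=\sum r_j(\xi_j-1)/(c\tau_u)$ satisfies $c^{-2}\ln\mathbb E\,e^{c^2yX}\to y^2/2$ for every real $y$. By the Gärtner–Ellis theorem [11, Theorem 2.3.6], $c^{-2}\ln\mathbb P(X>x)\to-x^2/2$ for every $x>0$. The event $M_u>b_u$ has the form $X>1+o(1)$, so Claim 1 gives the lower bound. ∎

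To do better, multiply the square-root term by $\sqrt2$. That is, take
$$b_u=\sqrt{2L}\,g_u+L/u,\tag{18}$$
with $L$ chosen so that $\sum b_u=n-k$. This defines a code, and $L\sim\Lambda$. By Claim 1, (9) and (12), it has $P_{err}\le Cke^{-L}$.

No code has an asymptotically larger exponent. The variable $M_u+\mu_u$ is log-concave under $\mathbb P$, with mean $\frac n{n+1}\mu_u$. So either $P_{err}\ge1/e$, or $\lambda_u\ge\frac n{n+1}\mu_u$ for all $u$.

In the second case let $U=\lfloor k/\ln^2k\rfloor$. Since $\sum_{u\le U}\mu_u=o(k)$, we have $\sum_{u\le U}\lambda_u\le(\epsilon+o(1))k$. Some $u\le U$ thus satisfies $n\rho_u=u\lambda_u\le(1+o(1))\Lambda$. With probability $(1-\rho_u)^n\ge e^{-(1+o(1))\Lambda}$, no output symbol has exactly one neighbor in a given set of size $u$. The decoder then recovers no element of that set. This proves our second result.

**Theorem 3.** *Fix $\epsilon>0$, let $n=\lceil(1+\epsilon)k\rceil$, and let $k\to\infty$. The largest level at which the moments (3) of an LT-code can pass at all steps satisfies $c_k^2\sim\epsilon k/\ln k$. Every code attaining this level has*
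$$P_{err}=\exp\Big(-\big(\tfrac12+o(1)\big)\frac{\epsilon k}{\ln k}\Big).$$
*The minimum over all LT-codes is*
$$\min_\Omega P_{err}=\exp\Big(-(1+o(1))\frac{\epsilon k}{\ln k}\Big),$$
*and the code (18) attains this exponent.*

The code (18) itself passes at level $\sqrt L=(1-o(1))c_k$. The loss therefore comes from the final, lower-order gain in $c$, which forces the test to be nearly tight in the middle of the decoding.

## VI. Conclusion

At constant overhead, the second moment test guarantees decoding uniformly over codes only if its level grows with $k$. We have located the required value of $c^2$ to within an additive constant, both for partial and for full recovery. For full recovery, maximizing the level exactly costs half of the error exponent.

We have not determined the constants in Theorem 2. Finding the limiting value of $F^*$ inside the window $c^2=\ln\ln k+O(1)$ remains open.
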